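# A STRONGLY CONVERGENT SCHEME FOR QUASI-VARIATIONAL INCLUSIONS AND VARIATIONAL INEQUALITIES UNDER A RELAXED DUAL CONDITION

Claude

*Autonomous unpublished manuscript*

*This article deals with common solutions of a monotone quasi-variational inclusion and a variational inequality with a continuous operator in a Hilbert space. The usual hypothesis is that some solution of the inclusion also solves the dual variational inequality. We allow the dual inequality to fail by an amount that is superlinear, with a prescribed modulus, in a residual of the inclusion, and we construct a scheme that converges strongly to a common solution. In infinite dimension this threshold is sharp: if a linear error is allowed, no deterministic method always converges to a common solution, even weakly and even for Lipschitz quasimonotone operators. For Lipschitz operators, the numbers of operator and resolvent evaluations used by the scheme are both optimal among deterministic methods in infinite dimension, up to constant factors and a constant rescaling of the accuracy.*

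**Keywords:** quasi-variational inclusions, quasimonotone variational inequalities, dual variational inequality, strong convergence, oracle complexity.

**MSC2020:** 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The first problem studied here is the quasi-variational inclusion

$$\text{find } p\in\mathcal D \text{ such that } 0\in U(p)+G(p),\tag{1}$$

where $U:\mathcal D\to\mathcal H$ is $\lambda$-inverse strongly monotone and $G$ is maximal monotone with domain in $\mathcal D$. Its solution set $Z:=(U+G)^{-1}(0)$ is the fixed point set of the resolvent step

$$T:=\mathrm{Res}^G_\alpha(I-\alpha U),\qquad \mathrm{Res}^G_\alpha:=(I+\alpha G)^{-1},\tag{2}$$

where $\alpha\in(0,2\lambda)$ is fixed throughout.

The second problem is the variational inequality for an operator $F:\mathcal D\to\mathcal H$,

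$$\text{find } p\in\mathcal D \text{ such that } \langle F(p),y-p\rangle\ge0,\quad\forall y\in\mathcal D.\tag{3}$$

Its dual, or Minty, form is

$$\text{find } p\in\mathcal D \text{ such that } \langle F(y),y-p\rangle\ge0,\quad\forall y\in\mathcal D.\tag{4}$$

We write $\mathrm{VI}(F,\mathcal D)$ and $\mathrm{DVI}(F,\mathcal D)$ for the two solution sets, and put

$$\Omega:=Z\cap\mathrm{VI}(F,\mathcal D),\qquad \Delta:=Z\cap\mathrm{DVI}(F,\mathcal D).$$

If $F$ is continuous, then $\Delta\subset\Omega$. The goal is to compute a point of $\Omega$.

Yu, Chen and Zhu [18] proved that a resolvent–extragradient scheme converges weakly to a point of $\Omega$ when $\Delta\ne\emptyset$ and the following condition holds.

**(Q)** $F$ is quasimonotone on $\mathcal H$ and Lipschitz on $\mathcal D$; the relations $y_n\rightharpoonup y$ and $\liminf\|F(y_n)\|=0$ imply $F(y)=0$; and the set $\{y\in\mathcal D:F(y)=0\}\setminus\mathrm{DVI}(F,\mathcal D)$ is finite.

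For problem (3) alone, hypotheses of this kind go back to Liu and Yang [9]. Wang, Liu and Yang [16] relaxed the finiteness requirement, and obtained strong convergence under a further assumption on the iterates. It is also known that generalized monotonicity can be avoided by keeping all earlier separating half-spaces. See Ye and He [17] and Burachik and Díaz Millán [3] in finite dimension, and Deng, Hu and Fang [4] for equilibrium problems in Hilbert spaces.

All these results require an exact solution of (4). For the common problem this is a real restriction. Even under (Q), the sets $\Omega$ and $\mathrm{DVI}(F,\mathcal D)$ can both be nonempty while $\Delta$ is empty (Example 3.1).

Our purpose is to determine how far the hypothesis $\Delta\neq\emptyset$ can be relaxed by admitting an error in (4) that vanishes on $Z$. A model case of our condition is that some $p\in\Omega$ satisfies

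$$\langle F(y),y-p\rangle\ge-\mu\|y-Ty\|^{1+\gamma},\quad\forall y\in\mathcal D,\tag{5}$$

with an arbitrary and unknown constant $\mu$. The general condition (9) uses a modulus $\psi$ in place of $t^\gamma$ and a larger residual. It defines a set $\Delta_\psi$ with $\Delta\subset\Delta_\psi\subset\Omega$. We prove the following.

* If $\psi(0+)=0$, $F$ is continuous and $\Delta_\psi\ne\emptyset$, then Algorithm 3.1 converges strongly to a point of $\Omega$ (Theorem 3.1). Compared with [18], the dual hypothesis is weaker, (Q) is replaced by continuity, and the convergence is in norm.
* If $\psi(0+)>0$ and $\dim\mathcal H=\infty$, no deterministic method converges weakly to a point of $\Omega$ on all problems with $\Delta_\psi\neq\emptyset$, even under (Q) (Theorem 3.3). Thus every $\gamma\in(0,1]$ is admissible in (5), and $\gamma=0$ is not.
* If $F$ is Lipschitz, $\psi(t)=t^\gamma$ with $\gamma\in(0,1]$, and $\Delta_\psi\ne\emptyset$, the scheme reaches residual $\varepsilon$ with $O(\varepsilon^{-1-1/\gamma})$ evaluations of $F$ and $O(\varepsilon^{-2/\gamma})$ evaluations of $T$. On this class, both orders are optimal for deterministic methods in infinite dimension. Theorems 3.2 and 3.4 give the bounds for every modulus with $\psi(0+)=0$.

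The closest earlier hypothesis known to us is Rockafellar's elicitable monotonicity [12], extended in [6]. There an operator becomes monotone after a multiple of the projection onto the orthogonal complement of a subspace is added. For $\psi(t)=t$, our condition similarly says that, on bounded sets, $p$ satisfies (4) for $F$ plus a multiple of $I-T$. For a general $\psi$, no such multiple is assumed to exist. The weak Minty condition [5] is different, because its error is measured by $F$ itself.

Several tools are borrowed. We use shrinking projections [14], Tseng's forward–backward–forward direction [15], and separating half-spaces with relative errors [13]. We also use penalization as in [1], a line search with an accuracy-dependent tolerance as in [11], and an inner loop that skips evaluations of one operator as in [7].

## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. An operator $U$ is $\lambda$-inverse strongly monotone if $\langle Ux-Uy,x-y\rangle\ge\lambda\|Ux-Uy\|^2$ for all $x,y$. An operator $F$ is quasimonotone if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

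For a nonempty closed convex set $C$, let $proj_C$ be its metric projection and $N_C$ its normal cone. Facts (c1)–(c3) below are standard [2], and (c4) is immediate from the definition.

**(c1)** The map $T:\mathcal D\to\mathcal D$ in (2) is nonexpansive, and $\mathrm{Fix}(T)=Z$ is closed and convex.

**(c2)** The resolvent of $N_C$ is $proj_C$. If $S:\mathcal H\to\mathcal H$ is nonexpansive, then $(I+S)/2=\mathrm{Res}^G_\alpha$ for some maximal monotone $G$.

**(c3)** The map $proj_C$ is nonexpansive, and $r=proj_C(w)$ if and only if $w-r\in N_C(r)$. In that case $\|z-r\|^2\le\|z-w\|^2-\|r-w\|^2$ for all $z\in C$.

**(c4)** If $A$ is monotone and $\phi$ is a nonnegative function, then $y\mapsto\phi(y)A(y)$ is quasimonotone.

We measure the accuracy of $y\in\mathcal D$ by

$$\mathrm{res}(y):=\max\{\|y-Ty\|,\ \|y-proj_{\mathcal D}(y-F(y))\|\}.$$

This function vanishes exactly on $\Omega$ and is continuous when $F$ is. By (c3),

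$$\|y-proj_{\mathcal D}(y-F(y))\|\le\|F(y)+\xi\|,\quad\forall\xi\in N_{\mathcal D}(y).\tag{6}$$

For $p\in Z$ and $y\in\mathcal D$ we have $2\langle y-Ty,y-p\rangle=\|y-Ty\|^2+\|y-p\|^2-\|Ty-p\|^2$. Hence

$$\pi_p(y):=\sqrt{2\langle y-Ty,y-p\rangle}\ \ge\ \|y-Ty\|.\tag{7}$$

The function $\pi_p$ vanishes exactly on $Z$, so it is a residual for (1).

A *modulus* is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(1)=1$. Every modulus satisfies

$$\psi(\delta)\min\{1,t/\delta\}\le\psi(t)\le\psi(\delta)\max\{1,t/\delta\},\qquad t\ge0,\ \delta>0.\tag{8}$$

If $\psi(0+)=0$, then each $a\in(0,1)$ has a unique preimage $\psi^{-1}(a)$. It increases with $a$, and $0<\psi^{-1}(a)\le a$.

**Lemma 2.1** (Lieder [8]). *Let $\Phi:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $y^*$, and let $y^{j+1}=\frac1{j+2}y^0+\frac{j+1}{j+2}\Phi(y^j)$. Then $\|y^j-\Phi(y^j)\|\le2\|y^0-y^*\|/(j+1)$ for all $j\ge0$.*

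The lemma also applies to a nonexpansive self-map $\Phi$ of $\mathcal D$ with $y^0\in\mathcal D$, by passing to $\Phi\circ proj_{\mathcal D}$.

## 3. Main results

We work under the following assumptions.

**(a1)** $G$ is maximal monotone and its domain is contained in $\mathcal D$.

**(a2)** $U:\mathcal D\to\mathcal H$ is $\lambda$-inverse strongly monotone.

**(a3)** $F:\mathcal D\to\mathcal H$ is norm-to-norm continuous.

Given a modulus $\psi$, let $\Delta_\psi$ be the set of points $p\in\Omega$ with the following property: for every $R>0$ there is $\mu\ge0$ such that

$$\langle F(y),y-p\rangle\ge-\mu\,\pi_p(y)\,\psi(\pi_p(y)),\qquad\forall y\in\mathcal D\text{ with }\|y-p\|\le R.\tag{9}$$

Taking $\mu=0$ shows that $\Delta\subset\Delta_\psi$. By (7), inequality (5) with $\gamma\in[0,1]$ implies (9) for $\psi(t)=t^\gamma$.

The scheme below needs a modulus $\psi$ with $\psi(0+)=0$. It does not need $\mu$, a bound on $\|p\|$, or a Lipschitz constant of $F$.

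**Algorithm 3.1.** Choose $t_0\in\mathcal D$. Set $C_0=\mathcal H$, $\varrho_0=\varepsilon_0=\mu_0=1$ and $n=0$.

*Step 1.* Put

$$\delta_n=\min\Big\{\varrho_n\varepsilon_n,\ \psi^{-1}\Big(\frac{\varepsilon_n}{8\mu_n}\Big)\Big\},\qquad b_n=\frac{\varrho_n\varepsilon_n}{\delta_n},\qquad\eta_n=\sqrt{b_n}\,\delta_n,\qquad J_n=\lceil18b_n\rceil.$$

Compute $s_n=proj_{\mathcal D}(t_n)$ and $w_n=t_n-\varrho_nF(s_n)$, and define

$$\Phi_n(y)=proj_{\mathcal D}\Big(\frac{w_n+b_nTy}{1+b_n}\Big),\qquad y\in\mathcal D.$$

Starting from $y^0=s_n$, perform $J_n$ steps of $y^{j+1}=\frac1{j+2}s_n+\frac{j+1}{j+2}\Phi_n(y^j)$. Set $q_n=y^{J_n}$, $r_n=\Phi_n(q_n)$ and

$$m_n=\big(\|t_n-r_n\|^2+b_n\|r_n-Tr_n\|^2\big)^{1/2},$$

$$v_n=t_n-r_n-\varrho_n\big(F(s_n)-F(r_n)\big)+b_n(Tq_n-Tr_n),$$

$$B_n=\Big\{z\in\mathcal H:\ \langle v_n,r_n-z\rangle\ge\tfrac38b_n\|r_n-Tr_n\|^2-\tfrac18\eta_n^2\Big\}.$$

*Step 2.* Apply the first rule below whose condition holds. Those of $\varrho_n,\varepsilon_n,\mu_n,C_n$ that the rule does not change keep their values.

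* **(S)** If $\varrho_n\|F(s_n)\|>1$ or $\varrho_n\|F(s_n)-F(r_n)\|>\frac18\max\{m_n,\eta_n\}$, set $\varrho_{n+1}=\varrho_n/2$.
* **(A)** If $m_n\le\eta_n$, set $\varepsilon_{n+1}=\varepsilon_n/2$.
* **(C)** If $C_n\cap B_n$ contains a point $z$ with $\|z-t_0\|\le\mu_n$, set $C_{n+1}=C_n\cap B_n$.
* **(R)** Otherwise, set $C_{n+1}=\mathcal H$ and $\mu_{n+1}=2\mu_n$.

*Step 3.* Compute $t_{n+1}=proj_{C_{n+1}}(t_0)$, increase $n$ by one, and go to Step 1.

We say that $n$ has type S (search), A (acceptance), C (cut) or R (restart) according to the rule applied. Each $C_n$ is a nonempty finite intersection of half-spaces, so the test in (C) and Step 3 reduce to a finite-dimensional quadratic program. For all $n$ we have $t_n=proj_{C_n}(t_0)$, $\|t_n-t_0\|\le\mu_n$, $b_n\ge1$ and

$$\eta_n^2=b_n\delta_n^2=\varrho_n\varepsilon_n\delta_n,\qquad\delta_n\le\eta_n\le b_n\delta_n=\varrho_n\varepsilon_n\le\varepsilon_n\le1.\tag{10}$$

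**Proposition 3.1.** *For every $n$ there is $\xi_n\in N_{\mathcal D}(r_n)$ such that*

$$v_n=\varrho_nF(r_n)+b_n(r_n-Tr_n)+\xi_n.\tag{11}$$

*If $n$ is not of type S, then*

$$\|v_n-(t_n-r_n)\|\le\tfrac14\max\{m_n,\eta_n\}.\tag{12}$$

*Proof.* Since $r_n=\Phi_n(q_n)$, the vector $\xi_n:=w_n+b_nTq_n-(1+b_n)r_n$ belongs to $N_{\mathcal D}(r_n)$ by (c3). Substitution gives (11).

The map $\Phi_n$ is a contraction of $\mathcal D$ with constant $b_n/(1+b_n)$. Let $y^*$ be its fixed point. From

$$\|r_n-y^*\|\le\frac{b_n}{1+b_n}\big(\|q_n-r_n\|+\|r_n-y^*\|\big)$$

we get $\|r_n-y^*\|\le b_n\|q_n-r_n\|$. Lemma 2.1 and $J_n\ge18b_n$ now give

$$9b_n\|q_n-r_n\|\le\|s_n-y^*\|\le\|s_n-r_n\|+b_n\|q_n-r_n\|.$$

Since $r_n\in\mathcal D$, we have $\|s_n-r_n\|\le\|t_n-r_n\|\le m_n$. Therefore $b_n\|Tq_n-Tr_n\|\le m_n/8$. If $n$ is not of type S, then also $\varrho_n\|F(s_n)-F(r_n)\|\le\frac18\max\{m_n,\eta_n\}$, and (12) follows. □

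**Proposition 3.2.** *(a) If $n$ has type A, then $\|t_n-r_n\|\le\varepsilon_n$ and $\mathrm{res}(r_n)\le3\varepsilon_n$. (b) If $n$ has type C, then $\|t_{n+1}-t_n\|\ge\eta_n/6$.*

*Proof.* (a) Here $m_n\le\eta_n$. By (10), $\|t_n-r_n\|\le\eta_n\le\varepsilon_n$ and $\|r_n-Tr_n\|\le\delta_n\le\varepsilon_n$. By (12), $\|v_n\|\le\frac54\eta_n$. Hence (11) yields

$$\|\varrho_nF(r_n)+\xi_n\|\le\tfrac54\eta_n+b_n\delta_n\le\tfrac94\varrho_n\varepsilon_n.$$

Divide by $\varrho_n$ and apply (6).

(b) Here $m_n>\eta_n$. Put $d=\|t_n-r_n\|$. Using (12), the inclusion $t_{n+1}\in B_n$, and $\frac14m_nd\le\frac12d^2+\frac1{32}m_n^2$, we obtain

$$\begin{aligned}\langle v_n,t_n-t_{n+1}\rangle&=\langle v_n,t_n-r_n\rangle+\langle v_n,r_n-t_{n+1}\rangle\\&\ge d^2-\tfrac14m_nd+\tfrac38b_n\|r_n-Tr_n\|^2-\tfrac18m_n^2\\&\ge\big(\tfrac38-\tfrac1{32}-\tfrac18\big)m_n^2=\tfrac7{32}m_n^2.\end{aligned}$$

Since $\|v_n\|\le\frac54m_n$, it follows that $\|t_n-t_{n+1}\|\ge\frac7{40}m_n\ge\eta_n/6$. □

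The next proposition is the only place in the convergence proof where (9) is used. The point is that the penalty term in (11) absorbs the error in the dual inequality.

**Proposition 3.3.** *Let $p\in\Delta_\psi$, and let (9) hold with constant $\mu$ for $R=\|t_0-p\|+1$. Then*

$$\mu_n\le M:=2\max\{1,\mu,\|t_0-p\|\},\qquad\forall n\ge0.$$

*Proof.* We claim that $p\in B_n$ whenever $n$ is not of type S, $p\in C_n$ and $\mu_n\ge\mu$.

Under these conditions, $\|s_n-p\|\le\|t_n-p\|\le\|t_0-p\|$ and $\varrho_n\|F(s_n)\|\le1$, so $\|w_n-p\|\le R$. For $y\in\mathcal D$,

$$\|\Phi_n(y)-p\|\le\frac{\|w_n-p\|+b_n\|y-p\|}{1+b_n}.$$

Thus all inner iterates, and $r_n$, lie within distance $R$ of $p$. In particular, (9) applies at $r_n$.

Write $\pi=\pi_p(r_n)$. By (8), (10) and $\mu_n\psi(\delta_n)\le\varepsilon_n/8$,

$$\varrho_n\mu\,\pi\psi(\pi)\le\frac{\varrho_n\varepsilon_n}8\max\Big\{\delta_n,\frac{\pi^2}{\delta_n}\Big\}\le\frac18\big(\eta_n^2+b_n\pi^2\big).$$

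Since $\langle\xi_n,r_n-p\rangle\ge0$, relations (11), (9) and (7) give

$$\langle v_n,r_n-p\rangle\ge\tfrac12b_n\pi^2-\varrho_n\mu\,\pi\psi(\pi)\ge\tfrac38b_n\pi^2-\tfrac18\eta_n^2\ge\tfrac38b_n\|r_n-Tr_n\|^2-\tfrac18\eta_n^2.$$

This proves the claim.

If $\mu_n<M/2$ for all $n$, there is nothing more to show. Otherwise let $k$ be the first index with $\mu_k\ge M/2$. Then $\mu_k\le M$ and $C_k=\mathcal H$. By the claim and the bound $\|p-t_0\|\le\mu_k$, induction shows that, for every $n\ge k$, we have $p\in C_n$ and $n$ is not of type R. Hence $\mu_n=\mu_k$ for $n\geq k$. □

We can now prove the main theorem.

**Theorem 3.1.** *Assume (a1)–(a3). Let $\psi$ be a modulus with $\psi(0+)=0$, and suppose that $\Delta_\psi\ne\emptyset$. Then the sequence $\{t_n\}$ generated by Algorithm 3.1 converges strongly to a point of $(U+G)^{-1}(0)\cap\mathrm{VI}(F,\mathcal D)$.*

*Proof.* By Proposition 3.3 there are only finitely many restarts. After the last one, $\mu_n$ is constant and the sets $C_n$ decrease. For $k\ge n$ in this range, (c3) gives

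$$\|t_k-t_n\|^2\le\|t_k-t_0\|^2-\|t_n-t_0\|^2.\tag{13}$$

So $\|t_n-t_0\|$ is eventually nondecreasing, and it is bounded by $M$. By (13), $\{t_n\}$ is a Cauchy sequence. Let $t^\dagger$ be its limit.

We show that infinitely many indices have type A. Suppose instead that $\varepsilon_n=\bar\varepsilon>0$ for all large $n$. There are two cases.

*Case (a): finitely many indices have type S.* Then $\eta_n$ is eventually a positive constant, and all large $n$ have type C. Proposition 3.2(b) contradicts the convergence of $\{t_n\}$.

*Case (b): infinitely many indices have type S.* Then $\varrho_n\to0$. For large $n$ we therefore have $\delta_n=\eta_n=\varrho_n\bar\varepsilon$, $b_n=1$ and $J_n=18$. Moreover $s_n\to s^\dagger:=proj_{\mathcal D}(t^\dagger)$, so $\varrho_nF(s_n)\to0$ and $w_n\to t^\dagger$.

Because $b_n$ and $J_n$ are eventually constant, $r_n$ is eventually a fixed continuous function of $(s_n,w_n)$. Hence $r_n\to r^\dagger$ for some $r^\dagger\in\mathcal D$, and $F(r_n)\to F(r^\dagger)$. For all large $n$ of type S,

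$$\varrho_n\|F(s_n)-F(r_n)\|>\tfrac18\max\{\|t_n-r_n\|,\ \varrho_n\bar\varepsilon\}.\tag{14}$$

The left side tends to zero, so $t^\dagger=r^\dagger\in\mathcal D$ and thus $s^\dagger=r^\dagger$. By continuity, $\|F(s_n)-F(r_n)\|\to0$. But (14) says that this norm exceeds $\bar\varepsilon/8$ infinitely often, a contradiction.

Thus infinitely many indices have type A, and $\varepsilon_n\to0$. Along these indices, Proposition 3.2(a) gives $r_n\to t^\dagger$ and $\mathrm{res}(r_n)\to0$. Therefore $t^\dagger\in\mathcal D$ and $\mathrm{res}(t^\dagger)=0$, that is, $t^\dagger\in\Omega$. □

**Remark 3.1.** The exponent in (5) need not be known for convergence. Let $\psi(0)=0$, $\psi(t)=2/(2-\ln t)$ on $(0,1]$, and $\psi(t)=1$ for $t\ge1$. This is a modulus with $\psi(0+)=0$. On bounded intervals it dominates a positive multiple of every $t^\gamma$ with $\gamma>0$. So this one choice covers (5) for all $\gamma>0$ and all $\mu$.

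The following criterion derives (9) from a growth condition imposed on $Z$ only.

**Proposition 3.4.** *Let $F$ be $\nu$-Lipschitz on $\mathcal D$, let $p\in\Omega$, and let $k\ge2$. Suppose that on each ball centered at $p$ there are $c,\sigma>0$ such that*

$$\mathrm{dist}(y,Z)\le c\|y-Ty\|\quad(y\in\mathcal D),\qquad\langle F(z)-F(p),z-p\rangle\ge\sigma\|z-p\|^k\quad(z\in Z).$$

*Then $p\in\Delta_\psi$ for $\psi(t)=t^{1/(k-1)}$.*

*Proof.* Let $y\in\mathcal D$ with $\|y-p\|\le R$. Put $z=proj_Z(y)$, $d=\|y-z\|$ and $r=\|z-p\|$, so that $d,r\le R$. Since $p$ solves (3),

$$\langle F(y),y-p\rangle\ge\langle F(y)-F(p),y-p\rangle\ge\sigma r^k-2\nu rd-\nu d^2.$$

By Young's inequality and $d\le R$, the right side is at least $-c'd^{k/(k-1)}$, with $c'$ independent of $y$. Finally, $d\le c\,\pi_p(y)$ by (7). □

**Example 3.1.** Let $\mathcal D$ be the closed unit ball, $e$ a unit vector and $\sigma\in(0,1)$. Take

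$$F(y)=\|y\|e,\qquad Z=\{z\in\mathcal D:\langle z,e\rangle\ge\sigma\|z\|\},\qquad U=0,\qquad G=N_Z.$$

Condition (Q) holds, $\mathrm{VI}(F,\mathcal D)=\{0,-e\}$ and $\mathrm{DVI}(F,\mathcal D)=\{-e\}$. Hence $\Delta=\emptyset$, and the theorem of [18] does not apply. Moreover, the usual separating half-space $\{z:\langle F(y),z-y\rangle\le0\}$ misses $Z$ whenever $\langle y,e\rangle<0$. On the other hand, Proposition 3.4 with $k=2$ gives $\Delta_\psi=\Omega=\{0\}$ for $\psi(t)=t$.

Next we estimate the cost of the scheme.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $F$ be $\nu$-Lipschitz on $\mathcal D$. With $M$ as in Proposition 3.3, put*

$$L=\max\{1,\ 8\nu,\ \|F(t_0)\|+\nu M\},\qquad K=1200LM^2.$$

*For every $\varepsilon\in(0,1)$, Algorithm 3.1 produces a point $r_n$ with $\mathrm{res}(r_n)\le\varepsilon$ after at most*

$$\frac{K}{\varepsilon\,\psi^{-1}(\varepsilon/K)}\ \text{ evaluations of }F\qquad\text{and}\qquad\frac{K}{\psi^{-1}(\varepsilon/K)^2}\ \text{ evaluations of }T.$$

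*Proof.* We have $\|s_n-t_0\|\le M$, so $\|F(s_n)\|\le L$. Also $\|F(s_n)-F(r_n)\|\le\nu m_n$. Hence type S can occur only when $\varrho_n>1/L$, and so $\varrho_n\ge1/(2L)$ for all $n$.

Let $\mathcal I=\{n:\varepsilon_n>\varepsilon/6\}$ and $\delta=\psi^{-1}(\varepsilon/K)\le\varepsilon/K$. For $n\in\mathcal I$,

$$\varrho_n\varepsilon_n\ge\frac{\varepsilon}{12L}\ge\delta,\qquad\frac{\varepsilon_n}{8\mu_n}\ge\frac\varepsilon K.$$

Thus $\delta_n\ge\delta$, and (10) gives

$$\eta_n^2\ge\frac{\varepsilon\delta}{12L},\qquad b_n\le\frac{\eta_n^2}{\delta^2},\qquad b_n\le\frac1\delta\qquad(n\in\mathcal I).\tag{15}$$

Inequality (13) with $k=n+1$ holds whenever $n$ is not of type R. Hence the sum of $\|t_{n+1}-t_n\|^2$ over the cuts made with a given value of $\mu_n$ is at most the square of that value. These values are distinct powers of two not exceeding $M$. By Proposition 3.2(b),

$$\sum_{n\text{ of type C}}\eta_n^2\le36\cdot\tfrac43M^2=48M^2.\tag{16}$$

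The number of indices in $\mathcal I$ of types S, R and A is at most

$$\log_2(2L)+\log_2M+\log_2(12/\varepsilon)\le24LM/\varepsilon\le1/\delta.$$

Combining this with (15) and (16), we find

$$|\mathcal I|\le\frac{577LM^2}{\varepsilon\delta},\qquad\sum_{n\in\mathcal I}b_n\le\frac{49M^2}{\delta^2}.$$

So $\mathcal I$ is a finite initial segment of the nonnegative integers. Its last element $N$ has type A and satisfies $\varepsilon_N\le\varepsilon/3$. By Proposition 3.2(a), $\mathrm{res}(r_N)\le\varepsilon$. Iteration $n$ uses two evaluations of $F$ and $J_n+2\le21b_n$ evaluations of $T$, which gives both bounds. □

**Remark 3.2.** Suppose that $C_n$ is replaced, at the start of each iteration, by $\{z:\langle t_0-t_n,z-t_n\rangle\le0\}$. This set contains $C_n$, and the projection of $t_0$ onto it is still $t_n$. The proofs of Propositions 3.1–3.3 and Theorem 3.2 remain valid, so the complexity bounds need only two half-spaces. We do not claim convergence of the whole sequence for this variant.

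We now show that the assumption $\psi(0+)=0$ cannot be removed. In the next theorem, a *deterministic method* knows $\mathcal D$, $U$ and $G$ completely. At round $n$ it produces an iterate $t_n$ and a query point $y_n\in\mathcal H$, both arbitrary functions of $F(y_0),\dots,F(y_{n-1})$. Repetitions are allowed, so the model covers any finite number of evaluations per iteration.

**Theorem 3.3.** *Let $\dim\mathcal H=\infty$. There are a ball $\mathcal D$ and operators $U,G$ satisfying (a1) and (a2) with the following property. For every deterministic method there is a $1$-Lipschitz operator $F$ satisfying (Q) such that:*

*(i) $\mathrm{DVI}(F,\mathcal D)\ne\emptyset$, and $\Omega$ consists of one or two points;*

*(ii) $\langle F(y),y-p\rangle\ge-\|y-Ty\|$ for all $p\in\Omega$ and $y\in\mathcal D$, so that $\Delta_\psi=\Omega$ for every modulus with $\psi(0+)>0$;*

*(iii) $\{t_n\}$ does not converge weakly to a point of $\Omega$.*

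*Proof.* Fix orthonormal vectors $e,f$. Let $\mathcal D$ be the closed ball of radius $2$ about the origin, and take $Z=\mathcal D\cap e^\perp$, $U=0$ and $G=N_Z$. Then $y-Ty=\langle y,e\rangle e$ on $\mathcal D$.

We build two chains of pairs $(c,h)\in\mathcal H\times(0,1]$. The positive chain starts at $(f,1)$ and the negative chain at $(-f,1)$. To *extend* a chain whose last pair is $(c,h)$, append $(c+hu,h/2)$. Here $u$ is a unit vector orthogonal to $e$, to $f$, to all earlier vectors $u$, and to all points queried so far. For a set $E$ of pairs, define the $1$-Lipschitz function

$$\phi_E(y)=\min\Big\{1,\ \inf_{(c,h)\in E}\sqrt{\|y-c\|^2+h^2}\Big\}.$$

At round $n$, answer the query by $\phi_{E_n}(y_n)e$, where $E_n$ is the set of pairs built so far. Then extend the negative chain if $\langle t_n,f\rangle\ge0$, and the positive chain otherwise. Finally, put $E=\bigcup_nE_n$ and $F=\phi_E\,e$.

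The answers agree with $F$. Indeed, if $(c+hu,h/2)$ is appended after $y$ was queried, then $u\perp y-c$, so

$$\|y-c-hu\|^2+h^2/4\ge\|y-c\|^2+h^2.$$

By induction along each chain, later pairs do not lower the infimum at $y$.

The centers $c$ of an infinite chain converge strongly. Every center, and every such limit, is orthogonal to $e$ and has squared norm at most $1+\frac43$, so it lies in $Z$. Its inner product with $f$ is $1$ for the positive chain and $-1$ for the negative chain.

The set $E$ is relatively compact in $\mathcal H\times\mathbb R$. Therefore any sequence $\{z_n\}$ with $\liminf\phi_E(z_n)=0$ has a subsequence converging strongly to the limit of an infinite chain. It follows that the zeros of $F$ are exactly these limits, and that the sequential condition in (Q) holds. At least one chain is infinite, so $F$ has one or two zeros. Together with (c4), this proves (Q).

The point $-2e$ solves (4). If $z\in Z$ and $\phi_E(z)>0$, then $\langle F(z),-2e-z\rangle<0$, so $z\notin\Omega$. Hence $\Omega$ is the zero set of $F$, and (i) holds. For $p\in\Omega$ we have $\langle F(y),y-p\rangle=\phi_E(y)\langle y,e\rangle$, which gives (ii).

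Suppose that $t_n\rightharpoonup p\in\Omega$. If $\langle p,f\rangle=1$, then the positive chain is infinite. But $\langle t_n,f\rangle>0$ for all large $n$, so that chain is extended only finitely often, a contradiction. The case $\langle p,f\rangle=-1$ is symmetric. □

Our last result matches Theorem 3.2. Its proof uses the resisting oracle technique of Nemirovski and Yudin [10] with a standard shift operator. A deterministic method now accesses both $F$ and $T$ through evaluations, with $\alpha$ fixed. Its query points and its output are arbitrary functions of the earlier answers.

Let $\mathcal P_\psi$ be the class of problems with $\mathcal D=\mathcal H$ such that:

* (a1), (a2) and (Q) hold;
* $F$ is $10$-Lipschitz and $\|F(0)\|\le2$;
* some $p\in\Omega$ with $\|p\|=1$ satisfies (9) on all of $\mathcal H$ with $\mu=8$.

On this class, Theorem 3.2 with $t_0=0$ holds with an absolute constant $K$.

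**Theorem 3.4.** *Let $\dim\mathcal H=\infty$, let $\psi$ be a modulus with $\psi(0+)=0$, and let $\varepsilon\in(0,\frac12)$. Suppose that a deterministic method, with finite budgets of $N_F$ evaluations of $F$ and $N_T$ evaluations of $T$, returns a point $y$ with $\mathrm{res}(y)\le\varepsilon$ for every problem in $\mathcal P_\psi$. Then*

$$N_F>\frac1{4\varepsilon\,\psi^{-1}(2\varepsilon)}\qquad\text{and}\qquad N_T>\frac1{2\,\psi^{-1}(2\varepsilon)^2}.$$

*Proof.* Put $a=2\varepsilon$ and $\delta=\psi^{-1}(a)$. Fix a unit vector $e$, and let $P$ be the projection onto $e^\perp$. Given $\sigma\in(0,1)$ and an orthonormal sequence $u_0,u_1,\dots$ in $e^\perp$, set $\theta=1-\sigma$ and

$$Sy=\sqrt{1-\theta^2}\,u_0+\theta\sum_{i\ge0}\langle y,u_i\rangle u_{i+1},\qquad p=\sqrt{1-\theta^2}\sum_{i\ge0}\theta^iu_i.$$

Then $S=PSP$ is a $\theta$-contraction, $Sp=p$ and $\|p\|=1$. Let $\phi(y)=\min\{1,4\|y-p\|^2\}$, which is $4$-Lipschitz. For $y\in\mathcal H$, write $s=|\langle y,e\rangle|$ and $r=\|Py-p\|$. We consider two families of problems with $U=0$. In both, $T$ is a resolvent by (c2).

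*Family I.* Take $\sigma=a\delta$, $T=P$ and $F=\phi A$, where $A(y)=Py-Sy+ae$.

The operator $A$ is monotone and $2$-Lipschitz. It satisfies $\|A(y)\|\ge a$ everywhere, and $\|A(y)\|\le2$ where $\phi(y)<1$. Hence $F$ is $10$-Lipschitz. Also $\|F(0)\|\le2$, $\pi_p(y)=\sqrt2\,s$, and

$$\langle F(y),y-p\rangle\ge a\,\phi(y)(\delta r^2-s).$$

If $\delta r^2\ge s$, the right side is nonnegative. Otherwise $\phi(y)\le8\min\{1,s/\delta\}$. This is clear for $s\ge\delta$, and for $s<\delta$ it follows from $r^2+s^2\le2s/\delta$. By (8), $a\phi(y)\le8\psi(s)$. So $\langle F(y),y-p\rangle\ge-8s\psi(s)$ in both cases, and (9) holds with $\mu=8$.

*Family II.* Take $\sigma=\delta^2$, $T=(I+S)/2$ and $F=a\phi\,e$.

Here $F$ is $4$-Lipschitz and $\|F(0)\|\le1$. For $\pi=\pi_p(y)$ we have

$$\pi^2=\langle y-Sy,y-p\rangle\ge s^2+\delta^2r^2.$$

Thus $s\le\pi$ and $\delta\|y-p\|\le\pi$. Consequently $\phi(y)\le\min\{1,2\|y-p\|\}\le2\min\{1,\pi/\delta\}$. By (8), $\langle F(y),y-p\rangle\ge-2\pi\psi(\pi)$.

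In both families $F$ is quasimonotone by (c4), and $\|F\|\ge a\phi$. So $p$ is the only zero of $F$, and $\liminf\|F(y_n)\|=0$ forces a subsequence of $\{y_n\}$ to converge strongly to $p$. Hence (Q) holds, and both families lie in $\mathcal P_\psi$.

Call a query *hard* if it is made to $F$ in Family I, or to $T$ in Family II. Fix one family, let $N$ be the budget for hard queries, and suppose that $N\le1/(2\sigma)$.

We choose the vectors $u_i$ while the method runs. At the $k$-th hard query, choose $u_{k-1}$ orthogonal to $e$, to the earlier $u_i$, and to all points queried so far, including the current one. Answer every query with $\phi=1$. At the $k$-th hard query $y$, use the value

$$Sy=\sqrt{1-\theta^2}\,u_0+\theta\sum_{0\le i\le k-2}\langle y,u_i\rangle u_{i+1}.$$

When the method stops, choose the remaining $u_i$ orthogonal also to all queried points and to the output.

The $k$-th hard query is orthogonal to every $u_i$ with $i\ge k-1$, so the value used for $S$ is correct. Every queried point, and the output, is orthogonal to all $u_i$ with $i\ge N$. Its distance from $p$ is therefore at least $\theta^N\ge1-N\sigma\ge\frac12$, so $\phi=1$ there.

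Thus all answers agree with the final problem, and the output $y$ satisfies $\mathrm{res}(y)\ge\|F(y)\|\ge a>\varepsilon$. This contradiction gives $N>1/(2\sigma)$. The two choices of $\sigma$ give the two bounds. □

## 4. Concluding remarks

We have replaced the common dual solution required in [18] by the relaxed inequality (9). Theorems 3.1 and 3.3 identify exactly which moduli are admissible. In an infinite-dimensional Hilbert space, a deterministic method that converges to a common solution for all problems satisfying (a1)–(a3) and $\Delta_\psi\ne\emptyset$ exists if and only if $\psi(0+)=0$. In that case Algorithm 3.1 converges in norm. For Lipschitz $F$, both of its evaluation counts are optimal in the sense of Theorems 3.2 and 3.4.

Our scheme differs from that of [18]. Its strong convergence relies on a growing list of half-spaces, and the work of projecting onto their intersection is not included in the evaluation counts. The lower bound on evaluations of $F$ already holds under the model condition (5), whereas the lower bound on evaluations of $T$ is proved only for the larger class (9). Neither lower bound addresses randomized methods or a fixed finite dimension.
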